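# A NEARLY TIGHT BOUND FOR POLYNOMIAL-SIZE LEONTIEF APPROXIMATIONS OF THE ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

A Leontief formulation of an optimization problem is a fixed pre-Leontief substitution system whose objective depends linearly on the weights of the problem. We show that a polynomial-size formulation which approximates the $n\times n$ assignment problem for all real weights has ratio $\Omega(\sqrt n/\log^{5/2}n)$, whereas a longest path problem attains $\sqrt n$. For fixed $\delta>0$, ratio $n^{1/2-\delta}$ requires $\exp(n^{\Omega(\delta)})$ variables. The smallest exact formulation has $2^{\Theta(n)}$ variables. These bounds allow cycles and arbitrary real coefficients. The main step extends Razborov's method of approximations from circuits to monotone real equations with a unique solution.

---

Let $A\in\mathbb R^{m\times N}$ have at most one positive element in each column, and let $b\ge0$. We study the expressive power of the following linear programs (LPs).

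**Problem P**

Maximize $c^Tx$ subject to $Ax=b,\ x\ge0$.

**Problem D**

Minimize $b^Ty$ subject to $A^Ty\ge c$.

This class contains shortest path problems, Markov decision processes and the LPs of discrete dynamic programming. Adler and Cosares (1991) solved it in strongly polynomial time when each column has at most two nonzeros. Their result covers the generalized transshipment problem when all demands have one sign, and they asked how much further the Leontief structure could be exploited. Demands of both signs were eventually handled by interior point methods (Dadush et al. 2024).

The reach of this structure depends on which problems can be given it. Auxiliary variables often help: the natural constraints of a scheduling or lot sizing problem are not Leontief, but those of its dynamic program are. We therefore allow any number of nonzeros per column, any real coefficients and any linear map from the weights of a problem to $c$. Can transshipment with both supplies and demands then be written compactly as **P**, at least approximately?

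We show that it cannot, even for the assignment problem. If a formulation with $N$ variables is within a factor $\alpha$ of the optimum for all real weights, then

$$\alpha=\Omega\!\left(\frac{\sqrt n}{\log^{3/2}(N+n)\,\log n}\right).$$

An acyclic network with $O(n^2)$ arcs attains $\alpha=\sqrt n$. Thus, among formulations of polynomial size, the full Leontief class gains at most a polylogarithmic factor over an ordinary network. For the $d$-index assignment LP with $d$ fixed, the lower bound at polynomial size becomes $n^{1-1/d-o(1)}$. Taking the single heaviest variable already gives ratio $n$.

The difficulty lies in the cycles. Lower bounds for dynamic programs usually proceed by induction along the computation. A cyclic system has no such order, and its size does not bound the number of value iterations it needs. We instead approximate all the dual variables simultaneously by a fixed point construction.

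Section 1 gives the definitions and reviews earlier work. In Section 2 we prove a lower bound for general monotone equations, apply it to approximate formulations, and then treat exact formulations by a separate argument. Section 3 discusses the scope of the results.

## 1. PRELIMINARIES

### 1.1. Notation

Let $n,d\ge2$. We use $d$ disjoint classes of $n$ *nodes* each. An *edge* is a set with one node from each class, and $E$ is the set of all $n^d$ edges. Subsets of $E$ are identified with their 0–1 vectors. A *matching* is a set of disjoint edges, and it is *perfect* if it has $n$ edges. For a node set $W$, we write $E(W)$ for the set of edges that meet $W$.

Inequalities between vectors are componentwise. Logarithms are to base 2.

### 1.2. Leontief Substitution Systems

A matrix with at most one positive element per column is *pre-Leontief*. If also $b\ge0$, the constraints of **P** form a *pre-Leontief substitution system* (PLSS). A pre-Leontief matrix is *Leontief* if these constraints are feasible for every $b\ge0$. We use two classical results.

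**Proposition 1** (Veinott 1968). *After a permutation of rows and columns, a feasible PLSS has*

$$A=\begin{pmatrix}A^1&A^2\\0&A^3\end{pmatrix},\qquad b=\begin{pmatrix}b^1\\0\end{pmatrix},$$

*where $A^1$ is Leontief. Its basic feasible solutions are those of $A^1x^1=b^1,\ x^1\ge0$, extended by zeros.*

**Proposition 2** (Cottle and Veinott 1972). *If $A$ is Leontief and $A^Ty\ge c$ is feasible, then this system has a componentwise least solution.*

### 1.3. Monotone Systems of Equations

A *monotone system* has an input $w\subseteq E$ and unknowns $y_1,\dots,y_S\in[0,1]$. Each unknown has one equation, of the form

$$y_i=\varphi_i(w_e)\qquad\text{or}\qquad y_i=\varphi_i(y_j,y_l).$$

Here $\varphi_i$ is any nondecreasing function with values in $[0,1]$. The indices $e,j,l$ depend on $i$ and are unrestricted, so the equations may contain cycles.

We abbreviate the system as $y=T_w(y)$. It is *well posed* if it has exactly one solution $y(w)$ for each input. Its *output* is $y_1(w)$.

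**Proposition 3** (Tarski 1955). *A nondecreasing map $T$ of a cube $[0,1]^r$ into itself has a fixed point. If $y\le T(y)$, some fixed point is at least $y$. If $y\ge T(y)$, some fixed point is at most $y$.*

A well posed system therefore satisfies the comparison principle

$$y\le T_w(y)\ \Rightarrow\ y\le y(w),\qquad\quad y\ge T_w(y)\ \Rightarrow\ y\ge y(w).\tag{1}$$

Acyclic monotone systems are known as monotone real circuits. Section 2.1 borrows several ideas from circuit complexity:

- The method of approximations is due to Razborov (1985), and Pudlák (1997) adapted it to real gates.
- Closing an approximator with respect to a random input follows Rossman (2014).
- Cavalar et al. (2025) proved a lower bound of $2^{n^{1/3-o(1)}}$ for monotone Boolean circuits that decide bipartite perfect matching. Our Lemma 2 adapts their sunflower lemma for matchings.

Nakayama and Maruoka (1995) related Razborov's method to Boolean circuits with loops. Monotone Boolean loops can be unrolled, since each unknown changes only once during iteration. The new ingredient here is the use of (1) to handle real-valued loops without unrolling them. We claim no improvement of the known bounds for Boolean circuits.

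We also need the spread lemma of Alweiss et al. (2021), as sharpened by Rao (2020). The following form is given by Bell, Chueluecha and Warnke (2021). The case $\ell=1$ is immediate.

**Proposition 4.** *There is a constant $C_0\ge1$ with the following property. Let $0<p,\varepsilon\le1/2$ and $\kappa\ge C_0p^{-1}\log(\ell/\varepsilon)$. Consider a family of at least $\kappa^\ell$ sets of size $\ell$, such that each nonempty set $U$ lies in at most $\kappa^{\ell-|U|}$ of them. A random set that includes each element independently with probability $p$ contains a member of the family with probability at least $1-\varepsilon$.*

### 1.4. The Assignment Problem and Its Formulations

For weights $w\in\mathbb R^E$, let $\mathrm{OPT}(w)$ be the value of the following LP.

**Problem AP$(n,d)$**

$$\text{Maximize } w^T\xi\quad\text{subject to}\quad\sum_{e\ni v}\xi_e\le1\ \text{ for every node } v,\qquad \xi\ge0.$$

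For $d=2$ this is the assignment problem, and its extreme points are the matchings.

A *Leontief formulation* consists of a feasible PLSS and a real matrix $R$ with rows indexed by $E$. Neither depends on $w$. Its *size* is the number $N$ of variables, and $V(w)$ is the value of **P** for $c=R^Tw$. It has *ratio* $\alpha$ if

$$\mathrm{OPT}(w)/\alpha\le V(w)\le \mathrm{OPT}(w)\qquad\text{for all } w\in\mathbb R^E.\tag{2}$$

Equivalently, the image $Q=\{Rx: Ax=b,\ x\ge0\}$ lies between $\Pi/\alpha$ and $\Pi$, where $\Pi$ is the feasible region of **AP**. Affine maps are included, since one may add a variable with the equation $x_0=1$.

Martin, Rardin and Campbell (1990) derive such formulations from dynamic programs, and Jeroslow et al. (1992) study the gainfree case. Kaibel (2011) surveys their use.

The earlier lower bounds for dynamic programs that we know of concern acyclic models. Jerrum and Snir (1982) proved an exponential bound for exact assignment by $(\min,+)$ circuits. Hertrich and Stargalla (2026) proved an exponential bound for exact computation when multiplication by positive constants is also allowed. Jukna and Seiwert (2020) studied approximation by circuits without such multiplications.

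In another direction, Kaibel and Walter (2015) proved exponential bounds for extensions by simple polytopes. The feasible region of a PLSS need not be simple. Bounds for unrestricted extended formulations (Fiorini et al. 2015) cannot help here, because **AP** is itself a small LP.

## 2. LOWER BOUNDS

### 2.1. A Separation Problem

We show that a small well posed system cannot separate perfect matchings from edge sets that are covered by few nodes.

Fix a well posed system with $S\ge2$ equations. Let $k$ be an even integer with $\log S\le k\le\log S+2$, and put

$$\varepsilon=\frac1{4S\,n^{(d+2)k}},\qquad \kappa=\frac16\left(\frac nk\right)^{1-1/d},\qquad p=\frac{C_0\log(dk/\varepsilon)}{\kappa}.$$

Note that $p\ge1/n$. In Lemmas 1–3 we assume $p\le1/2$, which implies $k\le n$. Let $W$ be a random node set that includes each node independently with probability $p$.

Let $\mathcal M$ be the set of matchings with at most $k$ edges, including the empty matching. Then $|\mathcal M|\le(n^d+1)^k\le n^{(d+1)k}$. A *table* is a function $f:\mathcal M\to[0,1]$. Its value on an input $w\subseteq E$ is

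$$f[w]=\max\{f(M):M\in\mathcal M,\ M\subseteq w\}.$$

For $M\in\mathcal M$, let $t_f(M)$ be the largest $t$ such that

$$\Pr\{f[M\cup E(W)]\ge t\}\ge1-\varepsilon.$$

This exists because the random variable takes finitely many values. Always $t_f\ge f$, and $t_f$ is nondecreasing in $f$. We call $f$ *closed* if $t_f=f$.

**Lemma 1.** *Every table $h$ has a least closed table $h^*\ge h$. The map $h\mapsto h^*$ is nondecreasing, and*

$$\Pr\{h^*[E(W)]>h[E(W)]\}\le\varepsilon|\mathcal M|.$$

**Proof.** Start with $f=h$. While $f$ is not closed, consider the matchings with $t_f(M)>f(M)$. Choose one for which $t=t_f(M)$ is largest, and reset $f(M)$ to $t$.

A reset to $t$ changes none of the events $\{f[\,\cdot\,]\ge t'\}$ with $t'>t$. Hence the successive values of $t$ are nonincreasing, and no matching is reset twice. The process ends with a closed table after at most $|\mathcal M|$ resets.

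If $g$ is closed and $g\ge f$, then $g=t_g\ge t_f$, so $g\ge f$ still holds after a reset. The final table is therefore the least closed table above $h$. This description shows that it is nondecreasing in $h$.

Finally, a reset changes $f[E(W)]$ only if $M\subseteq E(W)$ and, before the reset, $f[M\cup E(W)]<t$. This has probability at most $\varepsilon$. ∎

A matching $M$ is *critical* for $f$ if $f(M)>f(M')$ for every proper subset $M'$ of $M$. The maximum defining $f[w]$ is always attained at a critical matching.

**Lemma 2.** *For $1\le j\le k$, a closed table has at most $(3k^{d-1}\kappa^d)^j$ critical matchings with $j$ edges.*

**Proof.** Suppose that a closed table $f$ has more. Color the nodes independently and uniformly with $j$ colors. Call a matching with $j$ edges *aligned* if each edge is monochromatic and different edges have different colors. This happens with probability

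$$j!/j^{dj}\ge(3k^{d-1})^{-j}.$$

Fix a coloring under which more than $\kappa^{dj}$ critical matchings are aligned. An aligned matching is determined by its node set.

Choose a maximal node set $K$ that is contained in more than $\kappa^{dj-|K|}$ of these node sets. The empty set qualifies, and no set of $dj$ or more nodes does. Let $\mathcal F$ be the family of aligned critical matchings whose node sets contain $K$.

By the maximality of $K$, these node sets with $K$ removed satisfy Proposition 4 for $\ell=dj-|K|$. So, with probability at least $1-\varepsilon$, some $M\in\mathcal F$ has all its nodes in $K\cup W$.

If $K$ contains $d$ nodes of one color, they form an edge of every member of $\mathcal F$. Let $M_0$ be the set of these edges. It is a proper subset of every member, since $|K|<dj$. Every other edge of a member has a node outside $K$. Hence, with probability at least $1-\varepsilon$, some member is contained in $M_0\cup E(W)$.

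As $f$ is closed, $f(M_0)\ge\min_{M\in\mathcal F}f(M)$. The member attaining this minimum is then not critical, a contradiction. ∎

We now choose one table for each unknown. For $f=(f_1,\dots,f_S)$, write $f[w]$ for the vector with components $f_i[w]$.

**Lemma 3.** *There are tables $f_1,\dots,f_S$ with the following properties.*

*i. With probability at least $1-n^{-k}/4$, the input $w=E(W)$ satisfies $f[w]\le T_w(f[w])$.*

*ii. Some perfect matching $z$ satisfies $f[z]\ge T_z(f[z])$. Moreover, $f_1[z]=f_1(M)$ for a matching $M$ with at most $k/2$ edges.*

**Proof.** Given any tables $f_1,\dots,f_S$, regard each $M\in\mathcal M$ as an input and define

$$h_i(M)=T_M(f[M])_i .$$

By Lemma 1, the map $f\mapsto(h_1^*,\dots,h_S^*)$ is a nondecreasing map of a cube into itself. Let $f$ be a fixed point, which exists by Proposition 3. Each $f_i=h_i^*$ is closed.

(i) By monotonicity, $h_i[w]\le T_w(f[w])_i$ for every input $w$. By Lemma 1, the equalities $f_i[E(W)]=h_i[E(W)]$ hold for all $i$, except with probability at most $S\varepsilon|\mathcal M|\le n^{-k}/4$.

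(ii) A uniformly random perfect matching contains a given matching of $j$ edges with probability

$$\left(\frac{(n-j)!}{n!}\right)^{d-1}\le\left(\frac3n\right)^{(d-1)j}.$$

Count the pairs $(i,M)$ such that $M$ is critical for $f_i$, has more than $k/2$ edges, and is contained in the random perfect matching. By Lemma 2, their expected number is at most

$$S\sum_{j>k/2}\left(\frac{3^dk^{d-1}\kappa^d}{n^{d-1}}\right)^j=S\sum_{j>k/2}2^{-dj}\le\frac{S\,2^{-k}}3<1 .$$

Take a perfect matching $z$ for which there is no such pair. Every value $f_i[z]$ is then attained at a subset of $z$ with at most $k/2$ edges.

For each $i$ there is now an $M\in\mathcal M$ with $M\subseteq z$ and $h_i(M)=T_z(f[z])_i$. For an equation $y_i=\varphi_i(w_e)$, take $M=z\cap\{e\}$. For an equation $y_i=\varphi_i(y_j,y_l)$, take the union of the two small matchings that attain $f_j[z]$ and $f_l[z]$. In both cases

$$f_i[z]\ge h_i(M)=T_z(f[z])_i.\qquad∎$$

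Errors were counted only at the fixed point. This is why the argument does not depend on how fast iteration of the system converges.

Let $z$ and $M$ be as in Lemma 3(ii), and let $U$ contain one node from each edge of $M$. By independence and Markov's inequality,

$$\Pr\{U\subseteq W,\ |W\setminus U|\le2pdn\}\ge p^{k/2}/2>n^{-k}/4 .$$

Hence some $W$ satisfies both this event and the inequality in Lemma 3(i). For this $W$ we have $M\subseteq E(W)$, and (1) gives

$$y_1(E(W))\ge f_1[E(W)]\ge f_1(M)=f_1[z]\ge y_1(z).$$

It remains to treat $p>1/2$. In this case let $W$ be one whole class and let $z$ be any perfect matching. Then $E(W)=E$, and $y(z)\le T_E(y(z))$ implies $y(z)\le y(E)$.

In both cases $|W|\le k/2+2pdn$. Since $k\le3\log S$ and $\log(dk/\varepsilon)=O(dk\log n)$, we obtain the following theorem.

**Theorem 1.** *There is an absolute constant $C$ such that, for every well posed monotone system with $S\ge2$ equations, some perfect matching $z$ and some node set $W$ satisfy*

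$$y_1(E(W))\ge y_1(z)\qquad\text{and}\qquad|W|\le C\,d^2\,n^{1/d}(\log S)^{2-1/d}\log n .$$

### 2.2. Approximate Formulations

We now convert a Leontief formulation into a well posed monotone system. First we remove the negative entries of $R$.

**Lemma 4.** *Suppose that every coordinate has minimum $0$ on $Q$. Then $R$ can be replaced by a nonnegative matrix without changing $Rx$ for any feasible $x$.*

**Proof.** Let $r^T$ be a row of $R$. The maximum of $-r^Tx$ over the PLSS is $0$. By duality, some $y$ satisfies $A^Ty\ge-r$ and $b^Ty=0$. Replace $r$ by $r+A^Ty$. ∎

The hypothesis follows from (2) by taking $w$ to be a negative unit vector.

**Lemma 5.** *Suppose that $R\ge0$ and $0<V(E)<\infty$. For every $\delta>0$ there is a well posed monotone system whose output is within $\delta$ of $V(w)/V(E)$ for all $w\subseteq E$. It has $O(N(N+n^d))$ equations, independently of $\delta$.*

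**Proof.** For $w\subseteq E$, the value $V(w)$ is finite and is attained at a basic solution. By Proposition 1 we may assume that $A$ is Leontief. Every row then has a positive element, so $m\le N$. Scale the variables so that all positive elements of $A$ equal 1.

Let $J_i$ be the set of columns whose positive element is in row $i$, and define

$$B_w(y)_i=\max_{j\in J_i}\Big\{(R^Tw)_j+\sum_{l\ne i}|a_{lj}|\,y_l\Big\}.$$

Let $\bar y(w)$ be the least solution of $A^Ty\ge R^Tw$, given by Proposition 2. By duality, $V(w)=b^T\bar y(w)$. If $x\ge0$ and $Ax$ is the $i$th unit vector, then $\bar y_i(w)\ge w^TRx\ge0$. Such an $x$ exists for every $i$, so $\bar y(w)\ge0$.

We claim that the iterates $B_w^t(0)$ converge to $\bar y(w)$. They are nondecreasing, and they are bounded by $\bar y(w)$ because $B_w(\bar y(w))\le\bar y(w)$. Their limit is a fixed point of $B_w$, so it satisfies the dual constraints of the columns in the sets $J_i$. The other columns have no positive element, so their constraints hold at every vector below $\bar y(w)$. The limit is thus dual feasible, and equals $\bar y(w)$.

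Put $u=\bar y(E)$. Since $B_E(u)=u$, each $B_w$ maps the box $0\le y\le u$ into itself. Discard the coordinates with $u_i=0$ and substitute $y_i=u_i\eta_i$. After division by $u_i$, each expression in the maximum is a nonnegative combination of the $w_e$ and the $\eta_l$, with coefficients summing to at most 1.

For $0<\beta<1$, the map $\beta B_w$ is therefore a contraction in the maximum norm of $\eta$. It has a unique fixed point $y^\beta(w)$ in the box. Since $B_w(\lambda y)\ge\lambda B_w(y)$ for $0\le\lambda\le1$, induction on $t$ gives

$$\beta^tB_w^t(0)\le y^\beta(w)\le\bar y(w)\qquad\text{for all } t.$$

Thus $y^\beta(w)\to\bar y(w)$ as $\beta\to1$. There are finitely many inputs, so one value of $\beta$ makes $b^Ty^\beta(w)/b^Tu$ accurate to within $\delta$ for all of them. This ratio is a convex combination of the $\eta_i$, and we take it as the output.

Finally, introduce one unknown for each $w_e$, and evaluate all sums and maxima two terms at a time. Truncate each sum at 1, which changes none of these values. The auxiliary unknowns are determined by $w$ and $\eta$, so the solution remains unique. There are $O(N(m+n^d))$ equations. ∎

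Consider a formulation of ratio $\alpha$. Apply Lemmas 4 and 5, and let $L$ be the bound on $|W|$ that Theorem 1 gives for the resulting system. Each node constraint of **AP** has right-hand side 1, so $\mathrm{OPT}(E(W))\le|W|$. Also $\mathrm{OPT}(z)=n$. Hence

$$n/\alpha\le V(z)\le V(E(W))+2\delta V(E)\le L+2\delta V(E).$$

Letting $\delta\to0$ proves the main result.

**Theorem 2.** *There is an absolute constant $C'$ such that every Leontief formulation of* **AP**$(n,d)$ *with size $N$ and ratio $\alpha$, in the sense of (2), satisfies*

$$\alpha\ge\frac{n^{1-1/d}}{C'\,d^2\,\big(\log(N+n^d)\big)^{2-1/d}\,\log n}.$$

*If $R\ge0$, it suffices that the inequalities in (2) hold for 0–1 weights.*

For $d=2$ the exponent $1/2$ is best possible. This follows from the weighted form of the theorem of Erdős and Szekeres (1935); see Tidor, Wang and Yang (2016). We include the known short argument.

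**Lemma 6.** **AP**$(n,2)$ *has a Leontief formulation of size $O(n^2)$ and ratio $\sqrt n$ that is a longest path problem in an acyclic network.*

**Proof.** Number each class $1,\dots,n$. Take the grid of points $(i,j)$ with $0\le i,j\le n$. Give the horizontal and vertical forward arcs weight 0, and give the arc from $(i-1,j-1)$ to $(i,j)$ weight $w_{ij}$.

Take a second copy in which the order of the second class is reversed. Identify the two sources, and identify the two sinks. The equations for a unit flow, with the equation of the source omitted, form a PLSS. Its value $V(w)$ is the largest weight of an increasing or decreasing matching, so $0\le V(w)\le\mathrm{OPT}(w)$.

Let $\omega_1,\dots,\omega_r$ be the positive weights in an optimal matching, listed in the order of the first class. Let $s_i$ and $t_i$ be the largest weights of an increasing and of a decreasing submatching that end at the $i$th of these edges. For $i<j$, either $s_j\ge s_i+\omega_j$ or $t_j\ge t_i+\omega_j$.

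The squares $(s_i-\omega_i,s_i]\times(t_i-\omega_i,t_i]$ are therefore disjoint, and they lie in $[0,V(w)]^2$. Comparing areas gives

$$V(w)^2\ge\sum_i\omega_i^2\ge\mathrm{OPT}(w)^2/n.\qquad∎$$

**Corollary 1.** *Polynomial-size Leontief formulations of the assignment problem can attain ratio $\sqrt n$, and must have ratio $\Omega(\sqrt n/\log^{5/2}n)$. For fixed $\delta>0$, ratio $O(n^{1/2-\delta})$ requires*

$$\log N=\Omega\big(n^{2\delta/3}/\log^{2/3}n\big).$$

### 2.3. Exact Formulations

For $\alpha=1$, the structure of the basic solutions gives a stronger bound. Let $d=2$ and $n\ge4$.

**Lemma 7.** *Let $J$ be the support of a basic feasible solution of a PLSS, and let $I$ be the set of rows that have a nonzero element in some column of $J$. Then the submatrix $A_{IJ}$ is square and nonsingular.*

**Proof.** The columns in $J$ are independent, so $|J|\le|I|$. Since $b\ge0$, every row in $I$ has a positive element in a column of $J$. No column has two positive elements, so $|I|\le|J|$. ∎

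Consider vectors indexed by the $2n$ nodes. Such a vector *respects* a perfect matching $z$ if it takes equal values at the two nodes of every edge of $z$. It is *flat* if one value, called its *level*, occurs at more than $2n/3$ nodes of the first class.

**Lemma 8.** *If $X$, $X'$ and $X+X'$ are flat, the level of $X+X'$ is the sum of the other two levels. A vector that is not flat respects at most $n!\big/\binom n{\lceil n/3\rceil}$ perfect matchings.*

**Proof.** Three subsets of the first class, each of size greater than $2n/3$, have a common node. This proves the first statement.

If a vector is not flat, some set of values is taken at exactly $a$ nodes of the first class, where $n/3\le a\le2n/3$. To find it, use one value that occurs at least $n/3$ times, if there is one. Otherwise accumulate values until $n/3$ nodes are reached.

A respected perfect matching must join these $a$ nodes to the nodes of the second class whose values lie in the same set. There are at most $a!\,(n-a)!$ such matchings. ∎

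Suppose now that $Q$ is either $\Pi$ or the convex hull of the perfect matchings. A row without a positive element forces all its variables to zero. After repeatedly deleting such rows and their variables, we have $m\le N$. By Lemma 4 we may assume $R\ge0$.

For each node $v$, fix an optimal solution $y^v$ of **D** for the weights $w=E(\{v\})$. Its value is 1. For each row $i$, let $Y_i$ be the vector with $Y_i(v)=y_i^v$. Let $\chi_e$ be the indicator vector of the nodes of $e$. Then

$$\sum_i b_iY_i=(1,\dots,1),\tag{3}$$

$$\sum_i a_{ij}Y_i-\sum_eR_{ej}\chi_e\ge0\qquad\text{for every column } j.\tag{4}$$

List all the vectors $Y_i$ and all partial sums of the left sides of (3) and (4), with the terms taken in a fixed order. The list has at most $N(N+n^2+2)$ members.

Assume that this number is less than $\binom n{\lceil n/3\rceil}$. By Lemma 8, there is a perfect matching $z$ such that every listed vector respecting $z$ is flat.

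Since $z$ is a vertex of $Q$, some basic feasible solution $x$ has $Rx=z$. Define $I$ and $J$ as in Lemma 7. Then $b_i=0$ for $i\notin I$. As $R\ge0$, we also have $R_{ej}=0$ for $e\notin z$ and $j\in J$.

The solution $x$ is optimal for each of the weight vectors $E(\{v\})$. By complementary slackness, (4) holds with equality for $j\in J$. For an edge $\{u,v\}\in z$, subtracting the coordinates $u$ and $v$ of this equality gives

$$\sum_{i\in I}a_{ij}\big(Y_i(u)-Y_i(v)\big)=0\qquad(j\in J).$$

By Lemma 7, every $Y_i$ with $i\in I$ respects $z$. So does every partial sum in (3), and every partial sum in (4) for $j\in J$. All these vectors are therefore flat. Each $\chi_e$ is flat with level 0, since $n\ge4$.

Let $\lambda_i$ be the level of $Y_i$ for $i\in I$. Adding levels one term at a time by Lemma 8, we obtain

$$\sum_{i\in I}b_i\lambda_i=1,\qquad\qquad\sum_{i\in I}a_{ij}\lambda_i=0\quad(j\in J).$$

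Multiplying the latter equations by $x_j$ and summing gives $\sum_{i\in I}b_i\lambda_i=0$. This contradiction proves our last theorem.

**Theorem 3.** *Let $d=2$ and $n\ge4$. If the image of a Leontief formulation of size $N$ is the convex hull of all matchings, or of all perfect matchings, then*

$$N(N+n^2+2)\ge\binom n{\lceil n/3\rceil}.$$

*In particular, $N\ge1.37^n$ for all sufficiently large $n$.*

The usual dynamic program scans the first class and records which nodes of the second class have been used. It is a longest path problem with $O(n^22^n)$ arcs. The convex hull of the perfect matchings is the feasible region of a transportation problem, so we have the following consequence.

**Corollary 2.** *The smallest exact Leontief formulation of the transportation problem with $n$ unit supplies and $n$ unit demands has size $2^{\Theta(n)}$.*

## 3. REMARKS

Corollary 2 shows that the sign condition on the demands in Adler and Cosares (1991) cannot be removed by a compact linear reformulation within the Leontief class. This holds even when every flow multiplier of the original problem is 1.

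Theorem 1 does not use convexity. Consider a discounted turn-based stochastic game with fixed transitions, whose rewards are affine in $w$ with nonnegative coefficients. After rescaling, its optimality equations form a well posed monotone system of size polynomial in $n^d$ and the size of the game. The bound of Theorem 2 therefore holds for the value of such a game, with $N$ its number of states and actions, at every discount factor below 1.

The uniqueness assumption in Theorem 1 cannot be replaced by the convention of taking the least solution. Write any nonconstant monotone Boolean function of $w$ as a conjunction of monotone clauses, numbered $0,\dots,r-1$. For $y\in[0,r]$, put

$$g_e(y,w_e)=\begin{cases}\lfloor y\rfloor+1&\text{if } y<r,\ w_e=1\text{ and } e \text{ occurs in clause }\lfloor y\rfloor,\\ \lfloor y\rfloor&\text{otherwise.}\end{cases}$$

These functions are nondecreasing. The least solution of $y=\max_e g_e(y,w_e)$ is the number of the first violated clause, or $r$ if there is none. After rescaling, $O(|E|)$ equations thus compute the function through their least solution.

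Our bounds concern a single fixed formulation. They do not restrict algorithms that build Leontief programs adaptively from the data.

Two questions remain open. First, for a constant ratio $\alpha>1$ we prove only $N\ge\exp(n^{1/3-o(1)})$, whereas the exact bound is $2^{\Theta(n)}$. Second, Theorem 2 does not cover formulations in which $R$ has negative entries and the ratio is guaranteed only for nonnegative weights, because Lemma 4 then need not apply.
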